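# Surplus Sparsity Is Ridge Regularization: What $l_0$ Multiple Kernel Learning Selects from a Gaussian Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $l_0$-constrained Multiple Kernel Learning (MKL) from $l$ noisy examples, over a dictionary that offers Gaussian kernels of many bandwidths on each of several data sources. The formulation has a sparsity budget $s$ and a smoothness parameter $\lambda$, which are intended to act separately. We ask what it does with the budget when the target needs only $s^\star<s$ sources. We prove that every optimal solution spends exactly one wide kernel on each relevant source. The whole remainder goes to kernels narrower than the typical spacing of the data. The resulting predictor is, up to a negligible error, the $s^\star$-kernel predictor with parameter $\lambda+(s-s^\star)/l$. Consequently the relevant sources are recovered exactly, with an overstated budget and no incoherence condition, even when $\lambda=0$ and the labels are interpolated. For $m$-smooth components in dimension $d$, this behavior persists until $\lambda l+s$ reaches $l^{2m/(4m+d)}$, and the exponent is sharp. For independent sources we prove the same structure along the path of Group Orthogonal Matching Pursuit.

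## 1 Introduction

A kernel dictionary usually reflects two kinds of uncertainty: which data sources matter, and at what scale each should be examined. Sindhwani and Lozano [13] proposed to choose at most $s$ kernels from such a dictionary and run Regularized Least Squares (RLS) with their unweighted sum. They gave a greedy algorithm, MKL-GOMP, and a recovery condition for noiseless data, leaving the stochastic setting open. They present the separation of sparsity from smoothness as a main advantage of the formulation. They also cite Gaussians of different bandwidths as a dictionary for which $\lambda>0$ is essential.

Since adding a kernel always lowers this objective, the entire budget is spent, whether or not the target needs it. *What is the surplus spent on?* One might expect false sources, or additional scales for the true ones.

Existing theory does not settle this. Selection and risk guarantees for sparse MKL and additive models [1, 6, 8] assign one function space to each component and obtain sparsity from a penalty. The conditions of [1] exclude intersecting spaces, whereas Gaussian spaces on one source are nested. Jin et al. [7] study the convergence of greedy MKL, and Ying and Zhou [16] give risk bounds for learned Gaussian bandwidths. Neither describes the selected set. With validation, a single Gaussian kernel attains minimax rates, up to logarithms in [5] and exactly in [10].

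The closest ideas concern identity-like kernels. Lanckriet et al. [9] learn a regularization parameter by including the identity among the Gram matrices. Haas et al. [4] and Beaglehole et al. [2] add a narrow spike to a smooth kernel so that interpolation imitates ridge regression. In [4] this gives nearly optimal rates when the spike's height and width are suitably prescribed. Adaptive interpolating estimators have been built by other means [3]. Interpolation with a single Gaussian kernel is predicted to be inconsistent at every bandwidth [11].

Our contribution is to show that $l_0$-MKL produces a smooth-plus-spike kernel by itself, and to determine its composition. We show that the budget turns into a ridge, that the relevant sources are recovered, and that this stops at a sharp polynomial threshold. We then treat MKL-GOMP on noisy data.

## 2 Learning Over a Gaussian Dictionary

An input $x=(x^1,\dots,x^V)$ consists of $V$ sources $x^a\in[0,1]^d$. Its law $P$ has a density $p$ with $1/R\le p\le R$, so the sources may be strongly dependent. We observe $l$ independent examples
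$$y_i=f(x_i)+\varepsilon_i,\qquad f(x)=\sum_{a\in T}f_a(x^a),\qquad |T|=s^\star\ge1,$$
with $\varepsilon_i\sim N(0,\sigma^2)$ independent of the inputs and $\sigma>0$. Each $f_a$ is bounded by $R$, has variance at least $1/R$ under Lebesgue measure on the cube, and extends to a function of Sobolev norm at most $R$ in $H^m(\mathbb R^d)$, $m>0$. The target may depend on $l$. The parameters $d,V,m,R,\sigma$ are fixed.

The dictionary is a finite list of kernels
$$k_j(x,z)=\exp\left(-\pi|x^{a_j}-z^{a_j}|^2/h_j^2\right),\qquad 0<h_j\le1,$$
with Gram matrices $K_j$. We measure width by
$$\nu_j=l\,h_j^d,$$
which is the order of the expected number of examples within one bandwidth of a given location. A kernel is *wide* if $\nu_j>1$ and a *spike* otherwise. It is *trivial* if $\nu_j\le l^{-2}$. We assume:

- **(D1)** Each source has every dyadic bandwidth in $[l^{-1/d},1]$.
- **(D2)** There are at least $s$ trivial kernels.
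- **(D3)** The nontrivial kernels have at most $(\log l)^R$ distinct bandwidths.

A sufficiently long dyadic grid qualifies. Kernels may also be listed repeatedly, which allows integer weights.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(\log l)^CY$ for large $l$. Constants $c,C$ depend only on the fixed parameters and on the number $\delta$ below. The population and empirical $L^2$ norms are $\|\cdot\|_P$ and $\|\cdot\|_l$.

## 3 Exact and Greedy Kernel Selection

For a set $S$ of kernels, put $k_S=\sum_{j\in S}k_j$, with Gram matrix $K_S$ and RKHS norm $\|\cdot\|_S$. Define
$$G_S=\lambda lI+K_S,\qquad \Phi(S)=y^TG_S^{-1}y,\qquad \hat f_S=\sum_i(G_S^{-1}y)_i\,k_S(\cdot,x_i).$$
The function $\hat f_S$ minimizes $\frac1l\sum_i(y_i-g(x_i))^2+\lambda\|g\|_S^2$, and the minimum is $\lambda\Phi(S)$. The exact selection problem of [13] is therefore¹
$$\min_{|S|\le s}\Phi(S).\tag{1}$$
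Almost surely every $K_j$ is positive definite, so minimizers have exactly $s$ elements. Problem (1) also makes sense at $\lambda=0$, where it seeks the interpolant of least norm.

For $\lambda>0$, MKL-GOMP can be written as follows.

> Start with $S=\emptyset$ and $r=y$. Repeat $s$ times:
>
> 1. *Selection.* Add to $S$ an index $j\notin S$ maximizing $r^TK_j(K_j+\lambda lI)^{-1}r$.
> 2. *Refitting.* Set $r=\lambda l\,G_S^{-1}y$.

**Remarks:** This score has the same maximizers as the improvement function of [13]. We write $\hat f_{W,\mu}$ for the RLS predictor with kernel $k_W$ and regularization parameter $\mu/l$.

## 4 Theoretical Analysis

We first describe the exact solutions and the range in which the description holds. We then turn to the greedy path. Throughout,
$$M=\lambda l+s,\qquad \beta=\frac{2m}{2m+d},\qquad \gamma=\frac{2m}{4m+d},\qquad \rho=(M/l)^\beta .$$
The main condition is that, for a fixed $\delta>0$,
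$$(\log l)^{d+3}\le M\le l^{\gamma-\delta}.\tag{2}$$

### 4.1 The Structure of Exact Solutions

**Theorem 1.** *Let $\lambda\ge0$ and $s\ge s^\star$ satisfy (2), and put $\mu=\lambda l+s-s^\star$. With probability tending to one, every minimizer of (1) is a disjoint union $S=W\cup Z$ with the following properties.*

*(a) $W$ consists of exactly one kernel from each source in $T$, and*
$$\min_{j\in W}\nu_j\gtrsim M/\rho,\qquad \sum_{j\in Z}\nu_j\lesssim M^2/l .$$

*(b) Among all sets of $s^\star$ kernels, $W$ minimizes the RLS objective with parameter $\mu/l$, up to an additive $\tilde O(1/l)$.*

*(c) $\|\hat f_S-\hat f_{W,\mu}\|_P^2\lesssim M/l$ and $\|\hat f_S-f\|_P^2\lesssim\rho$.*

Since $\gamma<1/2$, every kernel in $Z$ is a spike. Thus $T$ is exactly the set of sources that receive a wide kernel. Parts (b) and (c) say that, once $s\ge s^\star$, increasing $s$ by one has the effect of increasing $\lambda$ by $1/l$.

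For example, take $\lambda=0$ and $s=\lceil(\log l)^{d+3}\rceil$. These choices use no knowledge of $m$, $\sigma$ or $s^\star$. The solution interpolates the noisy labels, identifies $T$, and attains the minimax rate $l^{-\beta}$ [14] up to logarithms.

Full proofs are in the supplementary material, and the reasoning is as follows. A spike has a Gram matrix close to $I$ and helps to absorb the noise. A wide kernel has low effective rank and does not. With $w$ wide kernels, the noise contributes about $\sigma^2l/(M-w)$ to $\Phi$. Each wide kernel therefore carries a price of about $\sigma^2/M$ on the scale of squared error. The first kernel on a relevant source earns a constant. Any further wide kernel earns at most about $\rho$, and (2) ensures $\rho\ll1/M$.

### 4.2 Sharpness of the Threshold

The price and the possible gain balance at $M=l^\gamma$. Beyond this point the description can fail.

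**Theorem 2.** *Let $V=s^\star=1$, $\lambda=0$ and $l^{\gamma+\delta}\le s\le l^{1-\delta}$. Suppose the dictionary lists each dyadic kernel in (D1) $s$ times, and $R$ is large enough. There are admissible targets for which, with probability tending to one, every minimizer of (1) contains more than one wide kernel.*

### 4.3 Greedy Recovery in Noisy Settings

**Theorem 3.** *Suppose the sources are independent and $\mathbb Ef_a=0$ for $a\in T$. Fix $s\ge s^\star$ and let $\lambda$ satisfy (2). Let $W$ be the first $s^\star$ kernels chosen by MKL-GOMP and $Z$ the next $s-s^\star$. With probability tending to one, conclusions (a) and (c) of Theorem 1 hold.*

The algorithm thus signals when it has found all relevant sources: its next choice is a spike. Stopping there needs neither a precision parameter nor a validation set.

## 5 Conclusion

In a Gaussian dictionary that includes very small bandwidths, the $l_0$ constraint acts as a noise-calibrated penalty on wide kernels, and the unused budget becomes a ridge. Our results are asymptotic and rely on (D2). It remains to treat a growing number of sources, a continuum of bandwidths, and greedy paths of growing length or with dependent sources.

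## Footnotes

¹ As in the algorithm of [13], the smoothness norm is computed in the selected spaces. If the $l_0$ and $l_2$ decompositions were optimized separately, nesting of the Gaussian spaces would make the constraint vacuous for $s\ge V$.

---

# Supplementary Material

## A Preliminary Estimates

All assertions hold with probability tending to one, simultaneously over the kernels and sets concerned. We write $\mathbf f=(f(x_i))_i$ and $E_j=K_j-I$.

With probability $1-O(l^{-1/2})$, we have $|x_i^a-x_k^a|^d\ge l^{-5/2}$ for all $a$ and $i\ne k$. The off-diagonal entries of a trivial kernel are then at most $\exp(-\pi l^{1/d})$. Replacing its Gram matrix by $I$ changes every $G_S$ by a factor $1\pm l^{-20}$ in the semidefinite order. We make this replacement, since all estimates below absorb the error. By (D3), there remain $\tilde O(1)$ distinct Gram matrices and $\exp(\tilde O(1))$ distinct sums $K_S$.

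The Hanson–Wright inequality and sub-Gaussian concentration [12, Theorems 1.1 and 2.1] give
$$|\varepsilon^TA\varepsilon-\sigma^2\operatorname{tr}A|\lesssim\|A\|_F,\qquad \big|\|A\varepsilon\|-\sigma\|A\|_F\big|\lesssim\|A\|,\qquad |w^T\varepsilon|\lesssim\|w\|\tag{3}$$
simultaneously over any $\exp(\tilde O(1))$ matrices and vectors independent of $\varepsilon$. The same holds for any vector with i.i.d. centered sub-Gaussian coordinates, with its variance in place of $\sigma^2$.

**Lemma 1.** *(a) The row sums of $K_j$ are at most $C(\nu_j+\log l)$.*

*(b) $\mathbf 1^TE_j\mathbf 1\lesssim1+l\nu_j\lesssim1+\|E_j\|_F^2$.*

*(c) For $a\in T$, $\kappa>0$ and any $S$,*
$$\mathbf f^T(\kappa I+K_S)^{-1}\mathbf f\ge\frac{c\,l}{\kappa+|S|\log l+\sum_{j\in S:\,a_j=a}\nu_j}.$$
*The same bound holds with $f_a$ in place of $f$.*

*Proof.* Since $\int k_j(x,z)\,dP(z)\le Rh_j^d$, part (a) follows from Bernstein's inequality.

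Both $\mathbf 1^TE_j\mathbf 1$ and $\|E_j\|_F^2$ have mean of order $l\nu_j$. Their variances are at most $C(l\nu_j^2+l\nu_j)$, because only overlapping pairs contribute. By Chebyshev's inequality and a union bound, each deviates from its mean by at most half that mean plus $\tilde O(1)$. This proves (b).

For (c), let $z_i=(f_a(x_i^a)-\int f_a)/p(x_i)$. These variables are bounded. They are uncorrelated with every function of the other sources, and
$$\mathbb E[z_if(x_i)]=\mathbb E[z_if_a(x_i^a)]\ge1/R.$$
Hence $z^T\mathbf f\ge cl$, and likewise for $f_a$. If $a_j\ne a$, then $\sum_iz_ik_j(\cdot,x_i)$ is a sum of independent, bounded, centered RKHS vectors. McDiarmid's inequality gives $z^TK_jz\le Cl\log l$. If $a_j=a$, part (a) gives $z^TK_jz\le Cl(\nu_j+\log l)$. Now use $\mathbf f^TA^{-1}\mathbf f\ge(z^T\mathbf f)^2/(z^TAz)$. ∎

For a nonempty set $W$ of at most $s^\star$ kernels and a deterministic $\mu\in[1,l]$, put
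$$B=\mu I+K_W,\qquad H=K_WB^{-1},\qquad \nu_W=\min_{j\in W}\nu_j,$$
$$A_W=\tfrac1l\mathbf f^T(I-H)\mathbf f=\min_g\left\{\|f-g\|_l^2+\tfrac\mu l\|g\|_W^2\right\}.$$
Only boundedly many values of $\mu$ will be used.

**Lemma 2.** *(a) For $1\le\nu\le l$ there is an orthogonal projection $\Pi$ on $\mathbb R^l$, independent of $\varepsilon$ and of rank at most $Cl(\log l)^d/\nu$, such that $\Pi\mathbf f=\mathbf f$ and $\|(I-\Pi)K_j(I-\Pi)\|\le l^{-30}$ whenever $\nu_j\ge\nu$.*

*(b) $\operatorname{tr}H\le Cl(\log l)^d/\nu_W$.*

*(c) If $\nu_W\ge l^{\delta/2}$, then $\max_iH_{ii}\lesssim1/\nu_W$. Moreover, for $t\in\{0,1\}$ and $\|g\|_W\le l$,*
$$\|tf-g\|_P^2\lesssim\|tf-g\|_l^2+1/l.$$

*Proof.* Put $h=(\nu/l)^{1/d}$ and $D=\lceil\log l\rceil$. Divide $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes. Let $\mathcal P$ consist of the sums $\sum_aq_a(x^a)$ in which each $q_a$ is, on every cube, a polynomial of degree less than $D$ in each variable. Then $\dim\mathcal P\le Cl(\log l)^d/\nu$.

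If $\|g\|_j\le1$, the reproducing property bounds every $D$-th directional derivative of $g$ by $((2\pi/h_j^2)^D(2D-1)!!)^{1/2}$. For $h_j\ge h$, Taylor's theorem therefore places $g$ within
$$(4\pi d)^{D/2}/\sqrt{D!}\le l^{-20}$$
of $\mathcal P$ in the supremum norm. Projecting onto the span of $\mathbf f$ and the evaluation vectors of $\mathcal P$ proves (a).

Part (b) is immediate if $\nu_W<1$. Otherwise take $\nu=\nu_W$ and use $\operatorname{tr}H\le\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)K_W)/\mu$.

For (c), again take $\nu=\nu_W$. Expansion in Legendre polynomials shows that, on one cube, $\sup q_a^2$ is at most $D^{2d}$ times the average of $q_a^2$. Centered functions of different sources are orthogonal in $L^2(dx)$. Hence
$$\|q\|_\infty^2\lesssim(l/\nu)\|q\|_{L^2(dx)}^2\qquad(q\in\mathcal P).\tag{4}$$
The $L^2(dx)$ projection $\bar f$ of $f$ onto $\mathcal P$ is the sum of the cubewise projections of the $f_a$. Thus $\|f-\bar f\|_\infty\lesssim1$.

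Let $\phi(x)$ list an $L^2(dx)$-orthonormal basis of $\mathcal P$, followed by $(f-\bar f)/\max(\|f-\bar f\|_{L^2(dx)},\tau)$. For a suitable $\tau^2=\tilde O(1/l)$, we have $\|\phi\|^2\le l/(\log l)^2$ and $\mathbb E\phi\phi^T\preceq RI$. By matrix Bernstein [15], the empirical second moment of $\phi$ is within $1/(2R)$ of its mean in operator norm, except with probability $Cl\,e^{-c(\log l)^2}$.

The coefficient vector of $tf-q$ has squared norm at most $R\|tf-q\|_P^2+t^2\tau^2$. Therefore
$$\|tf-q\|_P^2\le2\|tf-q\|_l^2+t^2\tau^2\qquad(q\in\mathcal P).$$
Approximating $g$ by an element of $\mathcal P$ gives the norm comparison. With $t=0$ and (4), it also gives
$$\|g\|_\infty^2\lesssim\nu^{-1}\Big(\sum_kg(x_k)^2+\|g\|_W^2\Big).$$
Finally, $H_{ii}=\sup_g g(x_i)^2/(\sum_kg(x_k)^2+\mu\|g\|_W^2)$. ∎

**Lemma 3.** *For every $W$,*
$$\mu\,y^TB^{-1}y=\|\varepsilon\|^2+lA_W-\sigma^2\operatorname{tr}H+\tilde O\left(\sqrt{lA_W+\operatorname{tr}H}\right).\tag{5}$$
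*There is a set $W^\circ$, with one dyadic kernel per relevant source, for which $A_{W^\circ}\lesssim(\mu/l)^\beta$. The same bound holds for each $f_a$ with its own kernel. For $W^\circ$, the quantity (5) is at most $\|\varepsilon\|^2+\tilde O(l(\mu/l)^\beta)$.*

*Proof.* Expand $y^T(I-H)y$ and apply (3), using $\|(I-H)\mathbf f\|^2\le lA_W$ and $\|H\|_F^2\le\operatorname{tr}H$. This gives (5).

Choose a dyadic $h\asymp(\mu/l)^{1/(2m+d)}$. Let $g_a$ be the extension of $f_a$ with all frequencies $|\omega|>1/h$ removed. The kernel has Fourier transform $h^de^{-\pi h^2|\omega|^2}$. Hence $g_a$ has squared RKHS norm at most $Ch^{-d}$, while $\|f_a-g_a\|_P^2\le Ch^{2m}$. Markov's inequality transfers the latter bound to $\|\cdot\|_l$ with a logarithmic loss. The last claim follows from (5). ∎

## B The Price of a Kernel

The next lemma accounts for kernels of large width.

**Lemma 4.** *Let $M\to\infty$, $M\le l$ and $\mu=M-s^\star$. Let $\nu$ range over a deterministic subset of $[1,l]$ of polynomial size. Suppose $|S|=s$, that $w$ kernels of $S$ have $\nu_j\ge\nu$, and that the others satisfy $\sum\nu_j\le M(\log l)^{d+3}$. Put $A'=\frac\mu l\mathbf f^T(G_S+MI)^{-1}\mathbf f$. Then*
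$$\frac\mu l\Phi(S)\ge\sigma^2+\sigma^2\frac{w-s^\star}\mu+A'-\frac{C(\log l)^d}\nu-\tilde O(l^{-1/2}).$$

*Proof.* Take $\Pi$ from Lemma 2, and set $G=G_S$, $e=(I-\Pi)\varepsilon$ and $z=(G+MI)^{-1}\mathbf f$. Insert $v=e/\mu+z$ into $\Phi(S)\ge2v^Ty-v^TGv$. Since $e\perp\mathbf f$,
$$\Phi(S)\ge\frac{2\|e\|^2}\mu-\frac{e^TGe}{\mu^2}+(2z^T\mathbf f-z^TGz)+2z^T(\varepsilon-Ge/\mu).$$
The third term is at least $lA'/\mu$. The last is $\tilde O(\sqrt l/M)$ by (3), because $\|z\|\le\|\mathbf f\|/M$ and $\|Gz\|\le\|\mathbf f\|$. Also
$$\|e\|^2=\sigma^2(l-\operatorname{rank}\Pi)+\tilde O(\sqrt l).$$

The $w$ widest kernels contribute at most $1$ in total to $e^TGe$. For each other kernel, (3) and Lemma 1(a) give
$$e^TK_je\le\sigma^2l+\tilde O\big(\sqrt{l(1+\nu_j)}\big).$$
Summing, $e^TGe\le\sigma^2l(M-w)+\tilde O(M\sqrt l)$. Substitution proves the claim. ∎

For the remaining kernels a finer estimate is needed. Put $\zeta=\rho+l^{-1/2}$. Since $\gamma=\beta/(1+\beta)$, condition (2) implies
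$$M\zeta\le2l^{-\delta}.\tag{6}$$

**Lemma 5.** *Assume (2) and $\mu\asymp M$. Let $W$ satisfy $A_W+M/\nu_W\lesssim\zeta$. Let $Z$ have at most $s$ kernels and $\sum_Z\nu_j\lesssim M$. Put*
$$E=\sum_{j\in Z}E_j,\qquad F=M+\|E\|_F,\qquad r=(I-H)y.$$
*Then $l\sum_Z\nu_j\lesssim F^2$, and*
$$\|Er\|\lesssim F,\qquad |r^TEr|\lesssim F+\zeta F^2,\qquad \|(I-H)^{1/2}Er\|\ge\sigma F/2-\tilde O(M).$$

*Proof.* The $E_j$ have nonnegative entries, so $\sum_Z\|E_j\|_F^2\le\|E\|_F^2$. Let $n_i$ be the row sums of $E$. Lemma 1 gives
$$\|E\|\le\max_in_i\lesssim M,\qquad \sum_in_i+l\sum_Z\nu_j\lesssim F^2.$$
By Lemma 2(c), every entry of $H$ and $H^2$ is at most $\eta=\max_iH_{ii}\lesssim\zeta/M$ in absolute value. Since $\operatorname{tr}E=0$,
$$\|H^{1/2}E\|_F^2\le\eta\sum_in_i^2\lesssim\zeta F^2,\qquad |\operatorname{tr}E(I-H)^2|\le3\eta\sum_in_i\lesssim\zeta F^2.\tag{7}$$

Next we show that the bias $u=(I-H)\mathbf f$ does not concentrate on close pairs. Note that $\|u\|^2\lesssim l\zeta$. Let $u^{(k)}$ be the residual vector, indexed by $i\ne k$, of the fit to the noiseless values with example $k$ removed and the same $\mu$. The leave-one-out identity is
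$$u_i=u_i^{(k)}-\frac{H_{ik}u_k}{1-H_{kk}}.\tag{8}$$
In particular $\|u^{(k)}\|\le3\|u\|$. For each deterministic $W$, the vector $u^{(k)}$ is independent of $x_k$. With $0/0=0$, this gives
$$\mathbb E\sum_k\sum_{i\ne k}k_j(x_i,x_k)\frac{(u_i^{(k)})^2}{\|u^{(k)}\|^2}\le R\nu_j.$$
Apply Markov's inequality to the $\tilde O(1)$ distinct pairs $(W,j)$ and sum over $j\in Z$. We obtain
$$\sum_{i\ne k}E_{ik}(u_i^{(k)})^2\lesssim\|u\|^2\sum_Z\nu_j\lesssim\zeta F^2.$$
By (8),
$$\sum_in_iu_i^2\le2\sum_{i\ne k}E_{ik}(u_i^{(k)})^2+8\eta^2\sum_kn_ku_k^2.$$
Absorbing the last term gives $\sum_in_iu_i^2\lesssim\zeta F^2$. By Cauchy–Schwarz,
$$|u^TEu|\lesssim\zeta F^2,\qquad \|Eu\|^2\lesssim M\zeta F^2.\tag{9}$$

Now $r=(I-H)\varepsilon+u$. The two upper bounds follow from (3), (6), (7) and (9). For the lower bound,
$$\|(I-H)^{1/2}E(I-H)\|_F\ge\|E\|_F-2\|H^{1/2}E\|_F=F-M-o(F).$$
Apply the second inequality in (3), and subtract $\|Eu\|=o(F)$. ∎

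We also use the following identity. For positive definite $B$ and $G=B+E$, with $b=B^{-1}y$,
$$y^TG^{-1}y=y^TB^{-1}y-b^TEb+Q,\qquad Q=(Eb)^TG^{-1}(Eb).\tag{10}$$

## C Proof of Theorem 1

Let $S$ be a minimizer. Comparing it with $W^\circ$ completed by trivial kernels gives
$$\mu\Phi(S)\le\|\varepsilon\|^2+\tilde O(l\rho).\tag{11}$$
Whenever Lemma 4 applies, it follows that
$$\sigma^2\frac{w-s^\star}\mu+A'\le\frac{C(\log l)^d}\nu+\tilde O(\zeta).\tag{12}$$

**Step 1: at most $s^\star$ kernels have large width.** Order $S$ so that $\nu_1\ge\dots\ge\nu_s$, and put $\Lambda=(\log l)^{d+1}$. We claim that $\nu_t<\Lambda M/t$ for all $t>s^\star$.

Otherwise, take the largest violating $t$ and set $\nu=\Lambda M/t$. Then $w\ge t$. The later kernels have total width at most $C\Lambda M\log l$, so Lemma 4 applies. By (12) and (6),
$$t-s^\star\le Ct/\log l+o(1),$$
which is impossible.

Let $W$ be the first $s^\star$ kernels and $Z$ the rest. Then
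$$\sum_Z\nu_j\le CM(\log l)^{d+2}=o(M^2).\tag{13}$$
We have $G_S=B+E$ with $E=\sum_ZE_j$. By Lemma 1(a), $\|E\|\lesssim M$, and hence
$$G_S+MI\preceq\tilde O(1)\,B.\tag{14}$$

**Step 2: these kernels cover the relevant sources.** Taking $\nu=\Lambda M$ in (12) gives $A'\le C/M$. By Lemma 1(c), the kernels on each relevant source have total width at least $cM^2$. By (13), each such source is represented in $W$. Since $|W|=s^\star$, it is represented exactly once, and $\nu_W\ge cM^2$.

Now take $\nu=\nu_W$ in (12), so that $w\ge s^\star$. Together with Lemma 1(c), this gives
$$cM/\nu_W\le A'\le C(\log l)^d/\nu_W+\tilde O(\zeta).$$
The first term on the right is $o(A')$. Using (14), we conclude that $A_W+M/\nu_W\lesssim\zeta$. Thus Lemma 5 applies.

**Step 3: the other kernels are spikes.** Replacing $Z$ by trivial kernels cannot improve $\Phi$. So (10) gives $Q\le b^TEb$, where $b=r/\mu$. By (14),
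$$Q\gtrsim\|(I-H)^{1/2}Er\|^2/M^3.$$
Lemma 5 now yields
$$\big(\sigma F/2-\tilde O(M)\big)_+^2\lesssim MF+M\zeta F^2.$$
By (6), this forces $F\lesssim M$. Consequently
$$\sum_Z\nu_j\lesssim M^2/l,\qquad \|Eb\|\lesssim1,\qquad Q+|b^TEb|\lesssim1/M.\tag{15}$$
In particular $y^TB^{-1}y\le\Phi(S)+\tilde O(1/M)$. Any set of $s^\star$ kernels can be completed by trivial kernels to a competitor of $S$. Multiplying by $\mu/l$ therefore proves (b).

Lemmas 1(c) and 2(b) give $A_W\ge cM/\nu_W$ and $\operatorname{tr}H=o(lA_W)$. Combining (5), (10), (11) and (15), we obtain
$$A_W+M/\nu_W\lesssim\rho.\tag{16}$$
This completes (a).

**Step 4: the predictor.** Let $\alpha=G_S^{-1}y$ and $\Delta=\alpha-b=-G_S^{-1}Eb$, so that $\Delta^TG_S\Delta=Q$. Then $\hat f_S-\hat f_{W,\mu}=g_1+g_2$, where
$$g_1=\sum_i\Delta_ik_W(\cdot,x_i),\qquad g_2=\sum_i\alpha_ik_Z(\cdot,x_i).$$
We have $\|g_1\|_W^2\le Q$ and $K_W\Delta=-Eb-(\mu I+E)\Delta$. Since $0\preceq\mu I+E\preceq G_S$ and $\|\mu I+E\|\lesssim M$,
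$$\|K_W\Delta\|\lesssim1+\sqrt{MQ}\lesssim1.$$
Lemma 2(c) gives $\|g_1\|_P^2\lesssim1/l$.

The Fourier transform of $k_j$ is at most $h_j^d$, so $\|g\|_P^2\le Rh_j^d\|g\|_j^2$. By Cauchy–Schwarz,
$$\|g_2\|_P^2\le R\Big(\sum_Zh_j^d\Big)\alpha^TK_Z\alpha\lesssim\frac{M^2}{l^2}\Phi(S)\lesssim\frac Ml.$$

Finally, (3) and (16) give $\|\mathbf f-Hy\|^2\lesssim lA_W+\operatorname{tr}H\lesssim l\rho$. Also $\|\hat f_{W,\mu}\|_W^2\le\|y\|^2/\mu\lesssim l$. Lemma 2(c) yields $\|\hat f_{W,\mu}-f\|_P^2\lesssim\rho$. As $M/l\le\rho$, part (c) follows. ∎

## D Proof of Theorem 2

Here $M=s$ and $\mu=s-1$. Decreasing $\delta$ if necessary, assume $m\delta/d<\gamma$. Let $x_{(1)}$ denote the first coordinate, and set
$$\rho_0=l^{-\gamma+m\delta/d},\qquad \xi=\rho_0^{-1/(2m)},\qquad f(x)=x_{(1)}+\sqrt{\rho_0}\cos(2\pi\xi x_{(1)}).$$
Multiplication by a fixed smooth cutoff shows that $f$ is admissible for large $R$.

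Put $t=\lceil sl^{-\gamma}\rceil$ and $\mu'=(s-t)/t\asymp l^\gamma$. Take $t$ copies of the kernel $K^\circ$ supplied by Lemma 3 for $\mu'$, together with $s-t$ trivial kernels. Their sum is $t(K^\circ+\mu'I)$. Since $\beta(1-\gamma)=\gamma$, every minimizer satisfies
$$\tfrac\mu l\Phi(S)\le\sigma^2+\tilde O(l^{-\gamma}).$$

Suppose a minimizer has at most one wide kernel, and let $j$ be its widest. Lemma 4 with $\nu=M$ gives $A'\lesssim l^{-\gamma}$. Lemma 1(c) then gives $\nu_j\gtrsim Ml^\gamma$. Hence
$$h_j^{2m}\gtrsim l^{-\gamma+2m\delta/d},\qquad h_j\xi\gtrsim l^{\delta/(2d)}.$$
By Lemma 1(a), $G_S+MI\preceq\tilde O(1)(\mu I+K_j)$, so $A_{\{j\}}\lesssim l^{-\gamma}$. Lemma 2(c) provides a function $g$ with $\|g\|_j\le l$ and $\|f-g\|_P^2\lesssim l^{-\gamma}$.

Fix a smooth $\varphi\ge0$ supported inside the cube with $\int\varphi=1$. Let $\psi=\varphi\cos(2\pi\xi x_{(1)})$. Then
$$\Big|\int g\psi\Big|^2\le\|g\|_j^2\int e^{-\pi h_j^2|\omega|^2}|\hat\psi(\omega)|^2\,d\omega.$$
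The right side is smaller than every power of $1/l$. For $|\omega|\ge\xi/2$ this follows from the Gaussian factor, and for $|\omega|<\xi/2$ from the rapid decay of $\hat\varphi$. On the other hand, $\int f\psi=(1/2+o(1))\sqrt{\rho_0}$. Thus $\|f-g\|_P^2\ge c\rho_0$, which contradicts $\|f-g\|_P^2\lesssim l^{-\gamma}$. ∎

## E Proof of Theorem 3

Put $\mu_0=\lambda l\asymp M$ and $H_j=K_j(K_j+\mu_0I)^{-1}$. For a kernel on a relevant source $a$, let $A_j=\frac1l\mathbf f_a^T(I-H_j)\mathbf f_a$. Lemmas 1(c) and 2(b) give
$$A_j\ge\frac{cM}{M+\nu_j},\qquad \operatorname{tr}H_j\le\min\left\{\frac l{\mu_0},\frac{Cl(\log l)^d}{\nu_j}\right\}.\tag{17}$$
The trace bound holds for every kernel. On relevant sources, $\operatorname{tr}H_j=o(lA_j)$ uniformly.

**The first $s^\star$ steps.** Suppose one kernel has been chosen from each source of $T'\subsetneq T$, and that each satisfies $A_j+M/\nu_j\lesssim\rho$. The vector $e=\varepsilon+\sum_{a\in T\setminus T'}\mathbf f_a$ has i.i.d. centered sub-Gaussian coordinates. It is independent of all sources outside $T\setminus T'$. By (3) and Lemma 2(b), the current residual is $e+u$ with $\|u\|^2\lesssim l\rho$.

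A kernel on a source outside $T\setminus T'$ therefore has score at most $C\operatorname{tr}H_j+\tilde O(l\rho)=o(l)$.

For a kernel on $a\in T\setminus T'$, write the residual as $\mathbf f_a+v$. Here $v=(e-\mathbf f_a)+u$, and $e-\mathbf f_a$ is independent of source $a$. The score equals
$$N_a-lA_j-2v^T(I-H_j)\mathbf f_a+v^TH_jv,\qquad N_a=\|\mathbf f_a\|^2+2\mathbf f_a^Tv\ge cl.$$
By (3),
$$|v^T(I-H_j)\mathbf f_a|\lesssim l\sqrt{\rho A_j},\qquad 0\le v^TH_jv\le C\operatorname{tr}H_j+\tilde O(l\rho).$$
So the score lies between $N_a-2lA_j-\tilde O(l\rho)$ and $N_a-lA_j/2+\tilde O(l\rho)$.

By Lemma 3, every such source offers a kernel with $A_j\lesssim\rho$, whose score is at least $cl$. The winner thus belongs to a source in $T\setminus T'$. Comparison within that source gives $A_j\lesssim\rho$, and (17) gives $M/\nu_j\lesssim\rho$. By induction, $W$ has one kernel per relevant source and satisfies (16) for each ridge $\mu_0,\mu_0+1,\dots,\mu_0+s$.

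**The later steps.** Suppose the current set is $W\cup Z$, with $\|E\|_F\lesssim M$ and $\sum_Z\nu_j\lesssim M^2/l$. This holds initially, when $Z=\emptyset$. Define $B,H,r,b$ using $\mu=\mu_0+|Z|$. Lemma 5 gives $\|Eb\|\lesssim1$. Since $G_S\succeq\mu_0I$, the algorithm's residual is a positive multiple of
$$r'=\mu G_S^{-1}y=r-\mu G_S^{-1}Eb,\qquad\text{with }\|r'-r\|\lesssim1.$$
Moreover $\|r'-\varepsilon\|^2\lesssim l\rho$.

An unused trivial kernel has score $\|r'\|^2/(\mu_0+1)\ge cl/M$. A kernel with $\nu_j\ge\Lambda M$ has score at most $C\operatorname{tr}H_j+\tilde O(l\rho)=o(l/M)$. Hence the winner $j$ has $\nu_j<\Lambda M$.

Compare the winner with the trivial kernel using (10), with $r'$, $(\mu_0+1)I$ and $E_j$ in place of $y$, $B$ and $E$. This gives
$$(E_jr')^T(\mu_0I+K_j)^{-1}(E_jr')\le r'^TE_jr'.$$
Put $F_j=M+\|E_j\|_F$. Apply Lemma 5 to $\{j\}$, and use $\|K_j\|\lesssim M$ and $\|r'-r\|\lesssim1$. We obtain
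$$\big(\sigma F_j/2-\tilde O(M)\big)_+^2\lesssim MF_j+M\zeta F_j^2.$$
Thus $F_j\lesssim M$ and $\nu_j\lesssim M^2/l$. The number of steps is bounded, so the induction loses only a fixed power of $\log l$. This proves (a).

For the final set, $Q\le\|Eb\|^2/\mu_0\lesssim1/M$ and $\Phi(S)\le\|y\|^2/\mu_0\lesssim l/M$. Step 4 of Section C now applies unchanged and proves (c). ∎
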